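# Controlled Noise Insertion Makes Gossip Differentially Private: A Square-Root Law and Logarithmic Noise on Every Network

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a coalition of nodes learns from the randomized gossip algorithm with controlled noise insertion of Hanzely, Konečný, Loizou, Richtárik and Grishchenko. Upper and lower bounds show that the leakage is governed by a matrix square root of the inverse Laplacian. Suppose the honest nodes are connected and each has at most $a$ colluding neighbours. Then, for fixed privacy parameters, noise of variance $O(a\log n)$ gives differential privacy on every network of $n$ nodes, and this order cannot be improved for the algorithm. Independent pairwise masks need variance of order $n$ in the worst case. We also bound the number of additional iterations that privacy costs, and match it with a lower bound valid for all gossip protocols.

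## 1 Introduction

We study average consensus on a connected graph $\mathcal G$ with $n$ nodes and $m$ edges. Node $i$ holds a private value $c_i\in[0,1]$, and all nodes want the mean $\bar c$. In randomized gossip [1], each iteration draws one edge, whose endpoints average their values. A node's first message therefore discloses its input.

Hanzely et al. [2, 3] proposed that a node perturb each message and withdraw the perturbation when it is next active. They showed that the rate of standard gossip is preserved if the noise decays fast enough. They did not prove a privacy guarantee, and they left open how differential privacy [4] could apply. This paper answers that question for their algorithm, without modifying it.

### 1.1 Related Work on Private Average Consensus

Self-cancelling noise was used in the synchronous protocols of [5, 6]. In [6], a node that hears $j$ and all neighbours of $j$ recovers $c_j$. Exact consensus cannot be differentially private under arbitrary changes of one input [7], so the appropriate goal is to hide changes that preserve the sum.

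The closest quantitative guarantees use pairwise masks. Uniform masks in modular arithmetic give perfect privacy when the honest nodes are connected [8], but one lost mask destroys the output unless it is recovered. GOPA [9] and Decor [10] use Gaussian masks, for which the damage is proportional to the variance. Their leakage is governed by the inverse Laplacian of the honest subgraph, and on a path the variance must be of order $n$ [9].

IncA [11] uses self-cancelling noise to limit the damage from dropouts. It is synchronous and injects the inputs gradually, and its guarantees are conditions on the pattern of hidden exchanges. The works [12, 13] analyze noise that is never withdrawn. To our knowledge, none of these works obtains exact consensus with logarithmic noise variance on all networks.

### 1.2 Main Contributions

- **A square-root law (Theorem 4).** One explicit matrix bounds the leakage from above and below on every network. Where masks pay $L^{-1}$, controlled noise insertion pays at most about $L^{-1/2}$.
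- **Logarithmic noise (Theorem 5).** The worst-case variance that the algorithm needs is $\Theta(a\log n)$. The guarantee holds even if a colluder is adjacent to every honest node. It yields nearly the accuracy of a trusted curator when a few nodes crash, with no recovery phase (Corollary 6).
- **The price in iterations (Theorem 7).** At inverse-polynomial error levels, privacy adds $O(m\log n/\lambda)$ iterations, where $\lambda$ is the edge connectivity of the honest subgraph. Every private protocol needs that many.

Absorbing a change of input into shifts of the noise is a known technique [9, 14]. Our main step is to choose the shifts by running the sketch-and-project method of [15] in a norm that solves a Riccati equation. All proofs are in the Appendix.

## 2 Technical Preliminaries

We write $d_i$ for the degree of node $i$ in $\mathcal G$, $\alpha(\cdot)$ for algebraic connectivity, and $\mathbf 1_i$ for a unit vector. For an edge $e=(i,j)$, let $b_e=\mathbf 1_i-\mathbf 1_j$. Throughout, $0<\varepsilon\le1$ and $0<\delta\le1/2$. The letter $C$ denotes absolute constants that may change between occurrences.

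**The Algorithm.** We state the method of [2] in terms of $z_i$, the value $x_i$ minus the noise that node $i$ has yet to withdraw.

> **Algorithm 1** (Hanzely et al. [2]). Fix $\sigma>0$ and $\phi_i\in(0,1]$. Start from $z^0=c$ and counters $t_i=0$. In iteration $t=0,1,\dots$:
> 1. Draw an edge $e_t=(i,j)$ uniformly.
> 2. Each $l\in\{i,j\}$ draws $\xi_l\sim N(0,s_l^2)$, where $s_l^2=\sigma^2\phi_l^{2t_l}$, and sends $z_l+\xi_l$ to the other endpoint.
> 3. Each $l\in\{i,j\}$ sets $x_l$ to the mean of the two messages, sets $z_l=x_l-\xi_l$, and increments $t_l$.

Our lower bounds allow arbitrary $\phi_i$. Our upper bounds use the choice suggested in [2],
$$\phi_i^2=1-\gamma/d_i,\qquad 0<\gamma\le d_{\min}/2.\tag{1}$$
The next lemma restates the rate of [2] for $z$.

**Lemma 1.** *Under (1), with $\rho=1-\min\{\alpha(\mathcal G)/2,\gamma\}/m$,*
$$\mathbb E\|z^k-\bar c\mathbf 1\|^2\le n\rho^k+k\rho^{k-1}\sigma^2 .$$
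*Moreover, given the sequence of edges, $\operatorname{Cov}(z^k)\preceq\sigma^2I$ for all $k$.*

**Threat Model.** Let $\mathcal H$ be a connected induced subgraph with $h$ nodes, $2\le h<n$. Its nodes are honest, and all other nodes collude. If a coalition disconnects the honest nodes, our results apply to each component with at least two nodes.

The *view* of the coalition after $k$ iterations consists of its inputs, its random numbers, the messages it has received, and the whole *schedule* $e_0,\dots,e_{k-1}$. The contents of messages between honest nodes are hidden.

**Definition 2.** A protocol is *$(\varepsilon,\delta)$-private on $\mathcal H$* if
$$\mathbb P_c(\text{view}\in B)\le \mathrm e^{\varepsilon}\,\mathbb P_{c'}(\text{view}\in B)+\delta$$
for every $k$, every event $B$, and all inputs with $c'-c=r(\mathbf 1_u-\mathbf 1_v)$, where $u,v\in\mathcal H$ and $|r|\le1$.

Let $a_i$ be the number of colluding neighbours of $i\in\mathcal H$, and let $a=\max_i a_i\ge1$. Let $\mathcal X\subset\mathbb R^{\mathcal H}$ be the space of vectors with zero sum, and $\Pi$ the orthogonal projection onto it. Put $\hat A=\operatorname{diag}(a_i)$. We regard $A=\Pi\hat A\Pi$ and the Laplacian $L$ of $\mathcal H$ as operators on $\mathcal X$, where $L$ is invertible.

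**Leakage as a Transport Cost.** An iteration is *internal* if both endpoints are honest. It *exposes $i$* if $i$ is its only honest endpoint. A *transport* of $\Delta\in\mathcal X$ is a sequence $\Delta^0=\Delta,\Delta^1,\dots$ that changes only at internal iterations, and then by a multiple of $b_{e_t}$.

**Lemma 3.** *Given the schedule, distinguishing the views for $c$ and $c+\Delta$ after $k$ iterations is equivalent to distinguishing $N(0,1)$ from $N(\mu_k,1)$, where*
$$\mu_k^2=\min_{\text{transports}}\ \sum_{\substack{t<k\\ e_t=(i,j)\text{ internal}}}\frac{(b_{e_t}^\top\Delta^{t+1})^2}{s_i^2+s_j^2}\;+\sum_{\substack{t<k\\ t\text{ exposes }i}}\frac{(\Delta_i^t)^2}{s_i^2}.\tag{2}$$
*Let $\mu=\sup_k\mu_k$. The algorithm is $(\varepsilon,\delta)$-private on $\mathcal H$ if, for every $\Delta=\mathbf 1_u-\mathbf 1_v$,*
$$\mathbb P\Big(\mu^2>\frac{\varepsilon^2}{8\log(2/\delta)}\Big)\le\frac\delta2.\tag{3}$$

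In particular, the Kullback–Leibler divergence between the complete views is $\mathbb E\mu^2/2$. Formula (2) also confirms the expectation in [2] that larger $\sigma$ and $\phi_i$ give more protection.

## 3 Privacy of Gossip via Controlled Noise Insertion

Define
$$M=L^{-1/2}\big(L^2+2L^{1/2}AL^{1/2}\big)^{1/2}L^{-1/2}.$$
This is the matrix geometric mean of $L^{-1}$ and $L+2A$, and it solves $MLM=L+2A$. Let $R=\max_e b_e^\top L^{-1}b_e$ be the largest effective resistance of an edge of $\mathcal H$, so that $R\le\min\{1,2/\alpha(\mathcal H)\}$. Put $\beta=\sqrt{1+aR}$.

**Theorem 4 (square-root law).** *For every $\Delta\in\mathcal X$ and all $\phi_i\in(0,1]$,*
$$\sigma^2\,\mathbb E\mu^2\ge\tfrac12\Delta^\top(M-I)\Delta .$$
*Under (1) with $\gamma\le\alpha(\mathcal H)/(8\beta\log(2h))$,*
$$\sigma^2\,\mathbb E\mu^2\le6\beta\,\Delta^\top M\Delta .$$

In this range, $\|\Delta\|^2+\sigma^2\mathbb E\mu^2$ therefore lies between $\frac12\Delta^\top M\Delta$ and $7\beta\,\Delta^\top M\Delta$. The factor $\beta$ is bounded whenever $a=O(1)$ or $a=O(\alpha(\mathcal H))$.

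For comparison, suppose the inputs are published under independent Gaussian edge masks of variance $\sigma^2$. The noise unknown to the coalition has covariance $\sigma^2L$, so $\sigma^2\mu^2=\Delta^\top L^{-1}\Delta$. For $\Delta=\mathbf 1_u-\mathbf 1_v$, this can equal $h-1$. In contrast,
$$M\preceq M_a:=(I+2aL^{-1})^{1/2},$$
and the square root reduces the linear worst case to a logarithmic one. Define
$$\Lambda=\beta\max_{u,v\in\mathcal H}(\mathbf 1_u-\mathbf 1_v)^\top M_a(\mathbf 1_u-\mathbf 1_v).$$

**Theorem 5 (logarithmic noise).**

*(i) On every network, $\Lambda\le48\,a\log h$. Under (1), Algorithm 1 is $(\varepsilon,\delta)$-private on $\mathcal H$ whenever*
$$\gamma\le\frac{\max\{\alpha(\mathcal H),\sqrt{\alpha(\mathcal H)}\}}{8\log(4h/\delta)}\qquad\text{and}\qquad\sigma^2\ge C\,\frac{\Lambda\log^2(1/\delta)}{\varepsilon^2}.\tag{4}$$

*(ii) Let $\mathcal H$ be a path with $h\ge C$ nodes, each adjacent to all of $a$ colluders. For any $\phi_i\in(0,1]$, privacy with $\varepsilon+\delta\le1/4$ requires*
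$$\sigma^2\ge\frac{a\log h}{C(\varepsilon+\delta)^2}.$$

Since $\alpha(\mathcal H)\ge h^{-2}$, parameters satisfying (4) can be chosen from $n,a,\varepsilon,\delta$ alone. Part (i) remains true if the colluders send arbitrary numbers. Part (ii) concerns Algorithm 1 only, and we do not claim that the dependence on $\delta$ is sharp.

A small variance matters when some noise is never withdrawn. Suppose $q$ nodes outside $\mathcal H$ crash at iterations fixed in advance, and later iterations involving them are skipped. Assume that the surviving nodes induce a connected graph.

**Corollary 6.** *Assume (4), and let every node first add independent $N(0,\sigma_0^2)$ noise to its input, where $\sigma_0^2=16\log(2/\delta)/(h\varepsilon^2)$. Then the view is $(\varepsilon,\delta)$-differentially private under an arbitrary change of one input in $\mathcal H$. The survivors converge to a common value $\hat c$ with*
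$$\mathbb E(\hat c-\bar c)^2\le\frac{\sigma_0^2}{n-q}+\frac{q^2+q\sigma^2}{(n-q)^2}.$$

For $h\ge n/2$ and fixed $a,q,\delta$, the smallest admissible $\sigma$ gives error $O(\log n/(\varepsilon n)^2)$. This is within a factor $\log n$ of a trusted curator. On a path, a single Gaussian mask that is not rolled back contributes order $1/n$ for fixed $\varepsilon$, as in local differential privacy.

Condition (4) can require slower decay than the threshold $\gamma=\alpha(\mathcal G)/2$ of [2]. A larger $\sigma$ removes this restriction, up to a factor of two in $\gamma$. Let $\lambda$ be the edge connectivity of $\mathcal H$, and let $0<\zeta<1$.

**Theorem 7 (the price in iterations).**

*(i) For $\gamma=\alpha(\mathcal G)/4$ and a suitable $\sigma$, Algorithm 1 is $(\varepsilon,\delta)$-private on $\mathcal H$, and $\mathbb E\|z^k-\bar c\mathbf 1\|^2\le\zeta$ for*
$$k\ge Cm\left(\frac{\log(n/(\varepsilon\delta\zeta))}{\alpha(\mathcal G)}+\frac{\log(n/\delta)}{\lambda}\right).$$

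*(ii) Consider any protocol in which nodes have independent private randomness and only the endpoints of the drawn edge communicate. Suppose it is $(\varepsilon,\delta)$-private on $\mathcal H$, and that for every input each node estimates $\bar c$ with mean squared error at most $\zeta$ after $k$ iterations. Then*
$$(1-\lambda/m)^k\le2\delta+4\mathrm e^\varepsilon n^2\zeta .$$

Fix $\varepsilon$, and let $\delta$ and $\zeta\le n^{-3}$ be inverse powers of $n$. The first term in (i) is then the usual bound for non-private gossip. Since $\lambda\le m/2$, part (ii) shows that the second term is necessary for every protocol.

Testing the Laplacian of $\mathcal G$ on a minimum cut of $\mathcal H$ gives $\alpha(\mathcal G)\le2\lambda+a$. So for bounded $a$, privacy changes the usual iteration bound by only a constant factor on every network. The proof of (ii) also applies with $\lambda=0$, which shows that connectivity of $\mathcal H$ is necessary.

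## 4 Examples

We fix $\varepsilon$ and $\delta$ with $\varepsilon+\delta\le 1/4$, and let $n$ grow.

**Cycle with one curious node.** Here $\alpha(\mathcal G)=\Theta(n^{-2})$, while (4) allows $\gamma$ of order $1/(n\log n)$. The choice $\gamma=\alpha(\mathcal G)/2$ is admissible. The algorithm is thus private with $\sigma^2=O(\log n)$ at the rate $1-\alpha(\mathcal G)/(2m)$ of standard gossip.

**Path with a curious hub.** The hub hears every node, so the synchronous protocol of [6] discloses all inputs. Gaussian masks need variance $\Theta(n)$. Algorithm 1 needs $\Theta(\log n)$.

**Complete graph with an honest majority.** Here $M=\sqrt{1+2a/h}\,I$ and $\Lambda\le6$. Constant variance suffices against $n/2$ colluders.

## Appendix

### A Proofs for Section 2

**Proof of Lemma 1.** With $W_e=I-\frac12b_eb_e^\top$, an iteration on $e=(i,j)$ reads
$$z^{t+1}=W_ez^t+\tfrac12(\xi_j-\xi_i)b_e.\tag{5}$$
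Averaging over $e$, the matrix $W_e$ multiplies the squared error by at most $1-\alpha(\mathcal G)/(2m)$. Since $\mathbb E\phi_i^{2t_i}=(1-\gamma/m)^t$, the noise adds
$$\frac1{2m}\sum_id_i\,\mathbb Es_i^2=\sigma^2(1-\gamma/m)^t.$$
Unrolling gives the first claim. The second follows by induction, because $W_e$ is an orthogonal projection and $\sigma^2W_e+\frac14(s_i^2+s_j^2)b_eb_e^\top\preceq\sigma^2I$. ∎

**Proof of Lemma 3.** Given the schedule, the view has the form $Kc+\Gamma g$ with $g$ standard Gaussian. The two laws are therefore equivalent to $N(0,1)$ and $N(\mu_k,1)$, where
$$\mu_k=\min\{\|g'\|:K\Delta+\Gamma g'=0\}$$
(see, for example, [13]). So we seek the cheapest shift of the noise that restores the view. Shifting $\xi_i$ by $\omega_i$ costs $\omega_i^2/s_i^2$. The coalition's own noise is in the view and cannot be shifted.

Let $\Delta^t$ be the resulting shift of $z^t$. When $i$ is exposed, its message must be unchanged, which forces $\omega_i=-\Delta_i^t$. Then $x_i$ is unchanged, and $z_i=x_i-\xi_i$ remains shifted by $\Delta_i^t$.

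At an internal iteration, (5) shows that $\Delta_i+\Delta_j$ is preserved and that $b_e^\top\Delta^{t+1}=\omega_j-\omega_i$. Any value of this difference is attainable, at least cost $(b_e^\top\Delta^{t+1})^2/(s_i^2+s_j^2)$. This proves (2), which also shows that $\mu_k$ is nondecreasing.

The law of the schedule does not depend on the input. Given the schedule, the log-likelihood ratio is $N(\mu_k^2/2,\mu_k^2)$. If $\mu^2\le\varepsilon^2/(8\log(2/\delta))$, it exceeds $\varepsilon$ with probability at most $\exp(-\varepsilon^2/(8\mu^2))\le\delta/2$. Together with (3), this gives privacy. ∎

The shifts depend only on $\Delta$ and the schedule. They therefore restore the view even if the colluders send arbitrary functions of what they have seen. The two views are then post-processings of the same pair of Gaussians, so our upper bounds still apply.

### B Upper Bounds in Theorems 4 and 5

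**Lemma 8.** *Let $P\succeq I$ be a symmetric operator on $\mathcal X$ and let $\kappa>0$. Suppose*
$$PLP\succeq L+2A,\qquad PLP\succeq2\beta\kappa P,\qquad b_e^\top Pb_e\le2\beta\ \text{ for all edges $e$ of }\mathcal H .$$
*Let $0<\eta\le1/2$ and $p=\log(h/\eta)$, and assume (1) with $\gamma\le\kappa/(4p)$. Then, with $V_0=\Delta^\top P\Delta$,*
$$\sigma^2\mathbb E\mu^2\le6\beta V_0,\qquad \mathbb P\big(\sigma^2\mu^2>15\beta V_0\lceil\log_2(1/\eta)\rceil\big)\le2\eta .$$

**Proof.** Write $\mathbb E_t$ for expectation given $e_0,\dots,e_{t-1}$.

*Step 1: the transport.* At an internal iteration on $e$, set
$$\Delta^{t+1}=\Delta^t-\frac{b_e^\top P\Delta^t}{b_e^\top Pb_e}\,b_e .$$
Then $V_t=(\Delta^t)^\top P\Delta^t$ never increases. Its decrement $D_t=V_t-V_{t+1}$ satisfies
$$\mathbb E_tD_t=\frac1m\sum_{e\in\mathcal H}\frac{(b_e^\top P\Delta^t)^2}{b_e^\top Pb_e}\ge\frac{(\Delta^t)^\top PLP\Delta^t}{2\beta m}\ge\frac\kappa mV_t.\tag{6}$$
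These inequalities hold with any vector of $\mathcal X$ in place of $\Delta^t$. For the vector $P^{-1}\Pi\mathbf 1_i$, only edges at $i$ contribute, and by Cauchy–Schwarz each contributes at most its squared $P$-norm. Hence $\kappa\le d_i$ for all $i\in\mathcal H$.

Let $Y_t$ equal $(b_{e_t}^\top\Delta^t)^2/2$ at an internal iteration, $(\Delta_i^t)^2$ when $i$ is exposed, and $0$ otherwise. Then
$$Y_t\le\|\Delta^t\|^2\le V_t,\qquad \mathbb E_tY_t=\frac{(\Delta^t)^\top(L+2A)\Delta^t}{2m}\le\beta\,\mathbb E_tD_t.\tag{7}$$

*Step 2: the decay of the noise.* Using the counters at the start of iteration $t$, put
$$N_t=\sum_{i\in\mathcal H}\phi_i^{-2pt_i},\qquad Z_t=N_t^{1/p}.$$
Both are nondecreasing. Also $s_i^2\ge\sigma^2/Z_t$ and $Z_0=h^{1/p}\le3$.

Since $p\ge1$ and $p\gamma/d_i\le1/4$, Bernoulli's inequality gives $\phi_i^{-2p}\le1+2p\gamma/d_i$. Node $i$ is active with probability $d_i/m$, so
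$$\mathbb E_t[N_{t+1}-N_t]\le\frac{2p\gamma}{m}N_t\le\frac{\kappa}{2m}N_t .$$
By concavity, $\mathbb E_t[Z_{t+1}-Z_t]\le\frac\kappa{2m}Z_t$ as well. Let $U_t=Z_tV_t$. From $V_{t+1}\le V_t$ and (6),
$$\mathbb E_tU_{t+1}\le U_t-Z_t\mathbb E_tD_t+\frac\kappa{2m}U_t\le U_t-\frac12Z_t\mathbb E_tD_t\le\Big(1-\frac\kappa{2m}\Big)U_t.\tag{8}$$
Thus $U_t\to0$ almost surely. The same computation shows that $N_tV_t$ is a supermartingale.

*Step 3: the expectation.* An internal iteration preserves the sum of its two coordinates, so
$$\tfrac12(b_{e_t}^\top\Delta^{t+1})^2=Y_t+\|\Delta^{t+1}\|^2-\|\Delta^t\|^2.$$
Insert this in (2) and sum by parts, using that $Z_t$ is nondecreasing:
$$\sigma^2\mu_k^2\le\sum_{t<k}Z_t\big(Y_t+\|\Delta^{t+1}\|^2-\|\Delta^t\|^2\big)\le\sum_{t<k}Z_tY_t+U_k .$$
Hence $\sigma^2\mu^2\le\sum_tZ_tY_t$ almost surely. By (7) and (8), at any stopping time $s$,
$$\mathbb E_s\sum_{t\ge s}Z_tY_t\le2\beta U_s.\tag{9}$$
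Taking $s=0$ proves the first claim.

*Step 4: the tail.* By the maximal inequality for nonnegative supermartingales, with probability at least $1-\eta$ we have $N_tV_t\le hV_0/\eta$ for all $t$. On this event,
$$U_t=(N_tV_t)^{1/p}V_t^{1-1/p}\le(h/\eta)^{1/p}V_0\le3V_0 .$$
So the first time $\tau$ at which $U_t>3V_0$ is finite with probability at most $\eta$.

Each term of $\sum_{t<\tau}Z_tY_t$ is at most $3V_0\le3\beta V_0$. By (9) and Markov's inequality, the part of this sum after any stopping time exceeds $12\beta V_0$ with conditional probability at most $1/2$. Restart whenever the partial sum first exceeds a new multiple of $15\beta V_0$. It follows that the sum exceeds $15\beta V_0j$ with probability at most $2^{-j}$. Take $j=\lceil\log_2(1/\eta)\rceil$. ∎

**Proof of the upper bound in Theorem 4.** Write $\alpha=\alpha(\mathcal H)$. The square root is operator monotone and $0\preceq A\preceq aI$, so $I\preceq M\preceq M_a$. By Cauchy–Schwarz,
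$$b_e^\top Mb_e\le b_e^\top M_ab_e\le\sqrt{2\,b_e^\top M_a^2b_e}\le2\beta .$$
The operator $M^{1/2}LM^{1/2}$ has the same spectrum as $L^{1/2}ML^{1/2}\succeq\alpha I$. Hence $MLM\succeq\alpha M$. Apply Lemma 8 with $P=M$, $\kappa=\alpha/(2\beta)$ and $\eta=1/2$. ∎

**Proof of Theorem 5(i).** The operator $P=M_a$ satisfies the hypotheses of Lemma 8 with
$$\kappa=\frac{\sqrt{\alpha(\alpha+2a)}}{2\beta}.$$
Since $\beta^2\le\min\{2a,(\alpha+2a)/\alpha\}$, we have $\kappa\ge\frac12\max\{\alpha,\sqrt\alpha\}$. Take $\eta=\delta/4$. For a large enough constant in (4), Lemma 8 gives
$$\mathbb P\Big(\mu^2>\frac{\varepsilon^2}{16\log(2/\delta)}\Big)\le\frac\delta2\qquad\text{whenever }\ \beta\,\Delta^\top M_a\Delta\le\Lambda.\tag{10}$$
This implies (3).

To bound $\Lambda$, we use a spectral embedding argument in the style of [16]. Fix $u\in\mathcal H$. Project $\mathbf 1_u$ onto the span of the eigenvectors of $L$ with eigenvalues in $(0,x]$, and let $\nu=\nu(x)\le1$ be the squared norm of the projection. If $\nu>0$, the normalized projection $f$ has zero sum, $f_u=\sqrt\nu$ and $f^\top Lf\le x$.

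Take a shortest path from $u$ to a node where $f<\sqrt\nu/2$, and let $\ell$ be its length. Its first $\ell$ nodes give $\ell\nu/4\le1$. Cauchy–Schwarz along its edges gives $x\ge\nu/(4\ell)$. Therefore $\nu(x)\le4\sqrt x$.

A unit vector in $\mathcal X$ has an entry of magnitude at least $h^{-1/2}$ and an entry of the opposite sign. Cauchy–Schwarz along a path between them gives $\alpha\ge h^{-2}$. Consequently,
$$(\Pi\mathbf 1_u)^\top L^{-1/2}\Pi\mathbf 1_u=\frac12\int_0^\infty\frac{\nu(x)}{x^{3/2}}\,dx\le\int_{h^{-2}}^1\frac{2\,dx}x+1=1+4\log h .$$
Finally, $M_a\preceq I+\sqrt{2a}\,L^{-1/2}$ and $\beta\le\sqrt{2a}$. By the triangle inequality,
$$\Lambda\le\sqrt{2a}\,\big(2+4\sqrt{2a}\,(1+4\log h)\big)\le48\,a\log h .\qquad∎$$

### C Lower Bounds in Theorems 4 and 5

Let each edge ring according to an independent Poisson process of rate one. The order of the rings has the law of the schedule. Exposures of $i$ occur at rate $a_i$.

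Fix a horizon $T$ and a bounded function $\theta:[0,T]\to\mathbb R^{\mathcal H}$. Define a dual process $\psi$ backwards in time from $\psi(T)=0$. Superscripts $-$ and $+$ denote values just before and just after a ring.

- At an exposure of $i$ at time $t$, set $\psi^-=\psi^++\theta_i(t)\mathbf 1_i$.
- At an internal ring of $e$, set $\psi^-=W_e\psi^+$.

Put
$$Q=\sum_{\text{exposures}}\theta_i(t)^2+\frac12\sum_{\text{internal}}(b_e^\top\psi^+)^2 .$$
Let $\mathcal F$ be either the trivial $\sigma$-field or the one generated by the internal clocks. We allow $\theta$ to be $\mathcal F$-measurable, and write $\bar\psi=\mathbb E[\psi\mid\mathcal F]$.

**Lemma 9.** *We have $\langle\psi(0),\Delta\rangle^2\le\sigma^2\mu^2Q$. Moreover, with*
$$I_1=\int_0^T\theta^\top\hat A\theta\,dt,\qquad I_2=2\int_0^T\theta^\top\hat A\bar\psi\,dt-\|\bar\psi(0)\|^2,$$
*we have*
$$\mathbb E[Q\mid\mathcal F]+\mathbb E\big[\|\psi(0)-\bar\psi(0)\|^2\,\big|\,\mathcal F\big]=2I_1+I_2.\tag{11}$$

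**Proof.** Take any transport. Across an exposure of $i$, its inner product with $\psi$ drops by $\theta_i\Delta_i$. Across an internal ring, it drops by $-\frac12(b_e^\top\psi^+)(b_e^\top\Delta^+)$, because $W_e\Delta^-=W_e\Delta^+$. These drops sum to $\langle\psi(0),\Delta\rangle$. Cauchy–Schwarz, formula (2) and $s_i^2\le\sigma^2$ give the first claim.

Going backwards, $\|\psi\|^2$ gains $2\theta_i\psi_i^++\theta_i^2$ at an exposure and loses $\frac12(b_e^\top\psi^+)^2$ at an internal ring. Hence
$$Q+\|\psi(0)\|^2=\sum_{\text{exposures}}\big(2\theta_i^2+2\theta_i\psi_i^+\big).$$
The value $\psi^+$ depends only on $\mathcal F$ and on later rings. The right side therefore has conditional mean $2I_1+2\int_0^T\theta^\top\hat A\bar\psi\,dt$. Subtracting $\|\bar\psi(0)\|^2$ gives (11). ∎

**Proof of the lower bound in Theorem 4.** Take $\mathcal F$ trivial. Then
$$-\bar\psi'=\hat A\theta-\tfrac12L\bar\psi,$$
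and so $I_2=\int_0^T\bar\psi^\top L\bar\psi\,dt$. Put
$$J=\tfrac12(M-I),\qquad y(t)=\exp(-tLM/2)\Delta,\qquad\theta=y/2 .$$
The operator $LM$ is similar to a positive definite one, so $y$ decays exponentially.

From $MLM=L+2A$ we get $JLM+LJ=A$. Thus $Jy$ solves the differential equation for $\Pi\bar\psi$, and
$$\Pi\bar\psi(t)=Jy(t)-\exp\big(-(T-t)L/2\big)Jy(T).$$
The last term tends to zero, uniformly and in $L^2$, as $T\to\infty$.

Lemma 9 implies $\sigma^2\mu^2\ge2\langle\psi(0),\Delta\rangle-Q$. Taking expectations and letting $T\to\infty$,
$$\sigma^2\mathbb E\mu^2\ge2\Delta^\top J\Delta-\int_0^\infty y^\top\big(\tfrac12A+JLJ\big)y\,dt .$$
Since $A=2JLJ+JL+LJ$, the integrand equals $y^\top JLMy=-\frac d{dt}(y^\top Jy)$. The integral is therefore $\Delta^\top J\Delta$, which proves the bound. ∎

**Proof of Theorem 5(ii).** Label the path $1,\dots,h$. Take $\Delta=\mathbf 1_1-\mathbf 1_h$ and $T=h/2$, and define
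$$\Psi_j(t)=\max\Big\{0,\log\frac T{j+t}\Big\}.$$
Both $|\Psi_j'|$ and $|\Psi_j-\Psi_{j+1}|$ are at most $1/(j+t)$. Hence
$$\sum_{j\le h}\int_0^T\big((\Psi_j')^2+(\Psi_j-\Psi_{j+1})^2\big)\,dt\le C\log h.\tag{12}$$

*Step 1: adapting $\Psi$ to the clocks.* Let $\mathcal F$ be generated by the internal clocks. Let $w_e(t)$ be the minimum of $1$ and the distance from $t$ to the nearest ring of $e$. Define
$$K_{ij}=\exp\Big(-\sum_{e\text{ between }i\text{ and }j}w_e\Big),\qquad p_{ij}=\frac{K_{ij}}{\sum_lK_{il}},\qquad f_i=\sum_jp_{ij}\Psi_j .$$
The function $f$ is Lipschitz, $f(T)=0$, and $f_i=f_{i+1}$ whenever the edge $(i,i+1)$ rings.

Since $K_{ii}=1$, we have $p_{ij}\le K_{ij}$. For fixed $t$, the variables $w_e(t)$ are independent, and each equals $1$ with probability at least $\mathrm e^{-2}$. So there is an absolute constant $\varrho<1$ with $\mathbb Ep_{ij}\le\varrho^{|i-j|}$. As all $p_{ij}\le1$, this also gives $\mathbb E[p_{ij}p_{il}]\le\varrho^{(|i-j|+|i-l|)/2}$.

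*Step 2: the energy of $f$.* The sum $\sum_jp_{ij}'\Psi_j$ is the covariance of $(\log K_{ij})'$ and $\Psi_j$ under the weights $p_{ij}$. Also $|(\log K_{ij})'|\le|i-j|$. Thus, almost everywhere,
$$(f_i')^2\le2\sum_jp_{ij}(\Psi_j')^2+2\Big(\sum_lp_{il}(i-l)^2\Big)\Big(\sum_jp_{ij}(\Psi_j-\Psi_i)^2\Big).$$
Bound $(\Psi_j-\Psi_i)^2$ by $|i-j|$ times the sum of squared increments between $i$ and $j$. Taking expectations, summing the geometric series and using (12),
$$\mathbb E\int_0^T\|f'\|^2\,dt\le C\log h .$$
Furthermore,
$$0\le\log T-\langle f(0),\Delta\rangle\le\sum_jp_{1j}(0)\log j+(\log T)\sum_{j<T}p_{hj}(0),$$
and the right side has expectation at most $C$.

*Step 3: conclusion.* Choose $\theta=-f'/a$. Between internal rings, $\bar\psi'=-a\theta=f'$. At internal rings, averaging leaves $f$ unchanged. Hence $\bar\psi=f$, which gives $I_2=0$ and $\mathbb EI_1\le C(\log h)/a$.

By (11) and Markov's inequality, with probability at least $1/2$ we have both
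$$Q\le\frac{C\log h}a\qquad\text{and}\qquad\langle\psi(0),\Delta\rangle\ge\log T-C-C\sqrt{\log h}\ge\frac12\log h,$$
provided $h$ is large enough. On this event, Lemma 9 gives $\mu^2\ge\mu_*^2:=a\log h/(C\sigma^2)$.

Let $\Phi$ be the standard normal distribution function. By Lemma 3, the total variation distance between the views tends to $\mathbb E[2\Phi(\mu/2)-1]$. Privacy bounds this distance by $\varepsilon+\delta$. Therefore
$$2\Phi(\mu_*/2)-1\le2(\varepsilon+\delta)\le\tfrac12,$$
which forces $\mu_*\le C(\varepsilon+\delta)$. ∎

### D Proof of Corollary 6

Crashes delete exposures and lower the counters, so they cannot increase (2). Split a change of input as
$$r\mathbf 1_u=r\,\Pi\mathbf 1_u+\frac rh\mathbf 1_{\mathcal H}.$$
Shifting the initial noise absorbs the second part at cost at most $1/(h\sigma_0^2)=\varepsilon^2/(16\log(2/\delta))$. The vector $\Pi\mathbf 1_u$ is the average of the vectors $\mathbf 1_u-\mathbf 1_v$, so (10) applies to the first part by convexity. The total cost satisfies (3), and privacy follows as in Lemma 3.

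After the last crash, the sum of $z$ over the survivors is constant. The recursion in the proof of Lemma 1, applied to the surviving graph, shows that they converge in mean square to their mean $\hat c$.

Condition on the schedule. At the last crash, $z=W(c+g)+\chi$. Here $W$ is doubly stochastic and $g$ is the initial noise. The vector $\chi$ is centered, independent of $g$, has zero sum, and satisfies $\operatorname{Cov}\chi\preceq\sigma^2I$. There are three contributions to the error.

- The sum of $Wc$ over the crashed nodes lies in $[0,q]$, as does $q\bar c$. So the bias of $\hat c$ is at most $q/(n-q)$.
- Since $\|W\|\le1$, the initial noise contributes variance at most $\sigma_0^2/(n-q)$.
- The sum of $\chi$ over the survivors is minus its sum over the crashed nodes. It contributes variance at most $q\sigma^2/(n-q)^2$.

Adding the squared bias and the two variances gives the claim. ∎

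### E Proof of Theorem 7

**(i)** Since $\alpha(\mathcal G)\le2d_{\min}$, the choice of $\gamma$ satisfies (1). Let $\eta=\delta/4$ and $k_0=\lceil(2m/\lambda)\log(h/\eta)\rceil$.

Suppose the internal edges drawn so far leave $j\ge2$ components in $\mathcal H$. Then at least $\lambda j/2$ edges join different components. So the expectation of $j-1$ contracts by a factor $1-\lambda/(2m)$ per iteration. With probability at least $1-\eta$, the edges drawn in the first $k_0$ iterations connect $\mathcal H$.

On this event, write $\mathbf 1_u-\mathbf 1_v=\sum b_e$ along an oriented simple path of drawn edges. Subtract each $b_e$ at the first draw of $e$. This transport has entries in $[-1,1]$ and vanishes from iteration $k_0$ on. By (2),
$$\sigma^2\mu^2\le2k_0\sum_{i\in\mathcal H}\phi_i^{-2t_i},$$
with counters taken at iteration $k_0$. Each summand has mean at most $\exp(2\gamma k_0/m)$. By Markov's inequality, (3) holds for
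$$\sigma^2=\frac{64\,k_0h\log(2/\delta)}{\delta\varepsilon^2}\exp(2\gamma k_0/m).$$
Lemma 1 bounds the error by $(n+4m\sigma^2/\gamma)\exp(-\gamma k/(2m))$. Since $m\le n^2$ and $\alpha(\mathcal G)\ge n^{-2}$, this is at most $\zeta$ once
$$k\ge4k_0+C\,\frac m\gamma\log\frac n{\varepsilon\delta\zeta}.$$

**(ii)** We use the cut-and-paste argument from communication complexity [17]. Let $(S,S')$ be a minimum cut of $\mathcal H$, and pick $u\in S$ and $v\in S'$. Consider inputs with $(c_u,c_v)=(x,y)\in\{0,1\}^2$ and zeros elsewhere. Let $F$ be the event that no edge of the cut is drawn. It has probability $\pi=(1-\lambda/m)^k$.

On $F$, all communication between $S$ and $S'$ passes through the coalition. By induction over the messages, the private randomness of the two sides remains independent given the view so far. The conditional law of the next message from $S$ thus depends only on $x$ and that view, and likewise for $S'$ and $y$. Dominate each such law by the mean of its two versions. The densities of the view then factor on $F$ as $p_{xy}=f_xg_y$. In particular, $p_{01}p_{10}=p_{00}p_{11}$.

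Let $B$ be the event that a fixed colluder outputs at least $1/n$. The inputs $00$ and $11$ have means $0$ and $2/n$. So $\mathbb P_{00}(B)$ and $\mathbb P_{11}(B^c)$ are both at most $n^2\zeta$. Cauchy–Schwarz on $F\cap B$ and on $F\setminus B$ gives
$$\int_F\sqrt{p_{01}p_{10}}=\int_F\sqrt{p_{00}p_{11}}\le2\sqrt{\pi n^2\zeta}.$$
Privacy for the inputs $01$ and $10$ gives $\int(p_{01}-\mathrm e^\varepsilon p_{10})_+\le\delta$. Hence
$$\pi-\delta\le\int_F\min\{p_{01},\mathrm e^\varepsilon p_{10}\}\le2\mathrm e^{\varepsilon/2}\sqrt{\pi n^2\zeta}\le\frac\pi2+2\mathrm e^\varepsilon n^2\zeta .$$
Rearranging gives $\pi\le2\delta+4\mathrm e^\varepsilon n^2\zeta$. ∎
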